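# On Parity as the Only Obstacle to Learning with a Few Hidden Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner in the Restricted-Focus-of-Attention (RFA) model never sees a complete example. We study distribution-free learning when $h$ of the $n$ Boolean attributes of each example, chosen by the learner, stay hidden. Already for $h=1$, parity cannot be told from its complement, so the VC dimension does not characterize learnability.

We show that, for small $h$, parity is the only obstacle. If no function in a class has an $m$-variable parity or its complement as a subfunction, then the class is learnable with up to $n/(24m^2)$ hidden attributes. For fixed $m$ and fixed confidence, the sample size is the VC dimension times $2^{O(h)}\mathrm{poly}(1/\epsilon)$. Thus a family closed under subfunctions either tolerates no hidden attribute or tolerates a linear number of them. We also prove that, for every class and every constant $h$, weak learning with $3h-2$ hidden attributes implies strong learning with $h$ hidden attributes, at a polynomial cost in sample size. These results do not bound the running time. For perceptrons with arbitrary weights we settle the computational question as well: they are learnable in polynomial time, by an improper learner, if and only if $h=O(\log n)$.

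## 1 Introduction

Suppose that a clinic wants to learn how a diagnosis depends on the outcomes of $n$ tests. No volunteer may be given the whole battery: for each of them, at least $h$ tests must be left out. The clinic may decide which tests to skip, but it knows nothing about how the outcomes are correlated in the population. Only a small part of each record is missing, so one might expect that a somewhat larger study would make up for the loss. When is this true, and how much larger must the study be?

This is the $k$-Restricted-Focus-of-Attention ($k$-RFA) model of Ben-David and Dichterman [BDD93], with $k=n-h$. They observed that the expectation can fail badly: the class consisting of parity and its complement is not learnable even for $h=1$. Birkendorf, Dichterman, Jackson, Klasner and Simon [BDJKS96] gave two positive results in this range. The class of all other Boolean functions is learnable with one hidden attribute, from a sample exponential in $n$. Also, 1-decision-lists are learnable for $h\le n/2$, and efficiently so for $h=O(\log n)$. They further showed that weak learning does not imply strong learning once two attributes are hidden.

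Later work has mostly relied on assumptions about the distribution, the loss or the margin. Under the uniform distribution, perceptrons can be learned to any fixed accuracy in polynomial time from one attribute per example [OS11, DDFS14]. Linear prediction with convex losses is treated in [CSS11, BHK16]. Kou, Wang and Meka [KWM26] study halfspaces with a margin when attributes are erased independently. Independent erasures at a small rate $h/n$ leave about an $e^{-h}$ fraction of the examples intact, and a learner can simply wait for these. An RFA learner has no such option. We know of no earlier polynomial sample bound for distribution-free RFA learning of perceptrons with arbitrary weights, even for $h=1$.

Our main result (Theorem 4.1) applies to arbitrary classes. Suppose that whenever all but $m$ variables of a target are fixed, the resulting function differs from parity, and from its complement, on at least a $\gamma$ fraction of the inputs. Then for $h\le n/(24m^2)$ the class $\mathcal F$ is learnable from
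$$\left(\frac{m^h}{\gamma\epsilon}\right)^{O(1)}\left(\mathrm{VCdim}(\mathcal F)+\log\frac1\delta\right)$$
examples. The first factor does not depend on $n$. So once parity is excluded and the other parameters are fixed, the VC dimension governs the sample size just as in the PAC model. The theorem covers decision lists, polynomial threshold functions, monotone functions, functions of several perceptrons, DNF formulas and constant-depth circuits. We show that a factor $m^{\Omega(h)}$ is necessary.

The same method gives a form of boosting (Theorem 5.1). For constant $h$, any class that is weakly learnable from a polynomial sample with $3h-2$ hidden attributes is strongly learnable from a polynomial sample with $h$ hidden attributes. For $h=1$ the two models coincide, in contrast to the separation in [BDJKS96].

These theorems concern sample size only. We then give a polynomial-time algorithm that learns perceptrons under every distribution with $O(\log n)$ hidden attributes. Beyond this range, two fixed threshold functions already require a superpolynomial sample. This determines for which $k$ perceptrons are efficiently $k$-RFA learnable (Theorem 6.3). All our learners are improper; for $h\geq2$, even 1-decision-lists cannot be learned properly [BDJKS96].

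The main proof has three steps. First, if two learning problems look alike, then their positive parts differ approximately by parity times a low-degree polynomial $q$, and their negative parts by parity times another such polynomial $q'$. Second, the single polynomial $q^2q'$ measures how far the two problems contradict each other, and it must be small unless the targets resemble parity somewhere. Third, we apply this inside a small window of variables, and use the VC dimension to handle all settings of the remaining variables at once.

## 2 Definitions

### 2.1 The Learning Model

Boolean functions map $\{0,1\}^n$ to $\{-1,+1\}$, and $|x|$ is the number of ones in $x$. Following [BDJKS96], a *scenario* is a pair $S=\langle f,D\rangle$ of a target and a distribution. The error of a hypothesis $r$ is $\mathrm{err}_S(r)=\Pr_{x\sim D}[r(x)\ne f(x)]$.

Let $1\le h\le n$. To make an *observation*, the learner names a set $H$ of $h$ variables. A fresh $x$ is drawn from $D$, and the learner receives $f(x)$ and the bits of $x$ outside $H$.

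**Definition 2.1** *A class $\mathcal F$ is $(n-h)$-RFA learnable with sample size $s(\epsilon,\delta)$ if there is a learner with the following property. For all $0<\epsilon,\delta\le 1/2$ and every scenario with target in $\mathcal F$, it makes at most $s(\epsilon,\delta)$ observations and, with probability at least $1-\delta$, outputs a hypothesis of error at most $\epsilon$.*

The hypothesis need not belong to $\mathcal F$. For a family $\{\mathcal F_n\}$, *polynomial* means polynomial in $n$, $1/\epsilon$ and $1/\delta$, for all sufficiently large $n$. A learner is *efficient* if it runs in polynomial time and outputs its hypothesis as a circuit.

An *efficient statistical query learner* [Kea98] sees no examples. It submits circuits computing functions $\phi(x,b)\in[-1,1]$ and receives $\mathbf E_{x\sim D}[\phi(x,f(x))]$ to within a tolerance $1/\mathrm{poly}(n,1/\epsilon)$. It must succeed under every distribution, in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.

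### 2.2 Classes of Boolean Functions

A *subfunction* of $f$ is obtained by fixing some of its variables.

**Definition 2.2** *Let $m\ge2$ and $\gamma>0$. A function is $(m,\gamma)$-parity-free if each of its $m$-variable subfunctions differs from the parity of these $m$ variables on at least a $\gamma$ fraction of the inputs, and likewise from the complement of that parity. A class is $(m,\gamma)$-parity-free if all its members are.*

For $\gamma=2^{-m}$ this says only that neither of the two parity functions on $m$ variables occurs as a subfunction. Here are some examples.

- A function $f$ is *unate* if there is a point $\sigma$ such that changing a bit of $x$ to agree with $\sigma$ never decreases $f(x)$. Monotone functions and *perceptrons* (signs of affine functions) are unate. Unate functions are $(2,\frac14)$-parity-free.
- The class $d$-TOP consists of the signs of nowhere-zero polynomials of degree at most $d$. It contains the $d$-decision-lists [BDJKS96]. Such a polynomial is orthogonal to parity on every $(d+1)$-dimensional subcube, so the class is $(d+1,2^{-d-1})$-parity-free.
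- A function of $m$ variables that differs from parity or its complement on a $\gamma$ fraction of the inputs has average sensitivity at least $(1-2\gamma)m$. A unate function has average sensitivity at most $\sqrt m$. Hence any Boolean function of $t$ perceptrons is $(4t^2,\frac14)$-parity-free.
- Circuits of size $s$ and constant depth $d$ have average sensitivity $O(\log^{d-1}s)$ [Bop97]. Hence they are $(O(\log^{d-1}s),\frac14)$-parity-free.

### 2.3 The Fourier Transform

For real functions on $\{0,1\}^M$, expectations and norms refer to the uniform distribution. Let $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$ and $\hat u(A)=\mathbf E[u\chi_A]$. We write $\chi$ for the parity of all $M$ variables.

The operator $\mathbf E_H$ averages over the variables in $H$. It fixes $\chi_A$ if $A\cap H=\emptyset$ and annihilates it otherwise. The part of $u$ that is lost under every choice of $h$ hidden variables is therefore
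$$\bar u=\sum_{|A|>M-h}\hat u(A)\chi_A .$$
Note that $\chi\bar u$ has degree at most $h-1$. This duality between high and low degree is familiar from [ABFR94].

**Lemma 2.3** $\ \|u-\bar u\|_1\le\sum_{|H|=h}\|\mathbf E_Hu\|_1$.

**Proof:** Let $P_H$ be the product of the operators $I-\mathbf E_{\{i\}}$ over all $i<\max H$ with $i\notin H$. Then $P_H\mathbf E_H$ fixes $\chi_A$ if $H$ consists of the $h$ smallest indices outside $A$, and annihilates it otherwise. Hence $u-\bar u=\sum_HP_H\mathbf E_Hu$. Each $I-\mathbf E_{\{i\}}$ takes half the difference between a function and its translate, so it does not increase the 1-norm. □

A scenario $\langle f,D\rangle$ on $\{0,1\}^M$ has *positive and negative densities*
$$a(x)=2^MD(x)\,\mathbf 1[f(x)=1],\qquad b(x)=2^MD(x)\,\mathbf 1[f(x)=-1].$$
Let a second scenario have densities $a',b'$. When $H$ is hidden, the total variation distance between the observations from the two scenarios is
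$$\tfrac12\|\mathbf E_H(a-a')\|_1+\tfrac12\|\mathbf E_H(b-b')\|_1. \tag{1}$$

## 3 RFA Learnability and the Distance from Parity

In this section we introduce a parameter that bounds the sample size from both sides.

**Definition 3.1** *Given Boolean functions $f,g$ and a real function $w$, call a point $x$ matched if $f(x)\neq g(x)$ and $f(x)\chi(x)w(x)>0$. The order-$d$ distance from parity of a class $\mathcal G$ is*
$$\Delta_d(\mathcal G)=\min\ \frac{\mathbf E\big[\,|w(x)|\cdot\mathbf 1[x\text{ is not matched}]\,\big]}{\|w\|_1},$$
*where the minimum is over $f,g\in\mathcal G$ and nonzero $w$ of degree at most $d$.*

The numerator is continuous in $w$, so the minimum is attained. For example, $\Delta_0(\mathcal G)$ is the least fraction of points on which a pair of functions from $\mathcal G$ differs from the pair $(\chi,-\chi)$.

### 3.1 A Necessary Condition

We use a quantitative form of the indistinguishability argument of [BDJKS96].

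**Lemma 3.2** *Suppose that no hypothesis has error at most $\epsilon$ in both $S$ and $S'$, and that (1) is at most $\nu$ for every $H$ of size $h$. If a learner makes $s$ observations and achieves error $\epsilon$ with probability at least $3/4$ in each scenario, then $s\nu\ge1/2$.*

**Proof:** Couple the two runs, using the same coins. As long as they agree, they name the same set $H$, and their next observations can be made to differ with probability at most $\nu$. So the outputs differ with probability at most $s\nu$. But with probability at least $1/2$ both runs succeed, and then the outputs differ. □

**Lemma 3.3** *Let $d<n$. Suppose that $s$ observations with $d+1$ hidden attributes suffice to learn $\mathcal F$ to some error $\epsilon<1/2$ with probability $3/4$. Then $\Delta_d(\mathcal F)\ge1/(2s+1)$.*

**Proof:** Let $f,g,w$ attain $\Delta=\Delta_d(\mathcal F)$, with $\|w\|_1=1$. We may assume $\Delta<1$. Let $u$ equal $\chi w$ on matched points and $0$ elsewhere, and let $D$ have density $|u|/(1-\Delta)$. The errors of any hypothesis in $\langle f,D\rangle$ and $\langle g,D\rangle$ sum to 1. The densities of these scenarios satisfy $a-a'=b'-b=u/(1-\Delta)$.

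For $|H|=d+1$ we have $\mathbf E_H(\chi w)=0$, so $\|\mathbf E_Hu\|_1\le\|u-\chi w\|_1=\Delta$. Lemma 3.2 gives $s\Delta/(1-\Delta)\ge1/2$. □

### 3.2 Decoding from Approximate Observations

Let $\mathcal G$ be a class on $M\ge h$ variables, and suppose that $0<\Delta\le\Delta_{3h-3}(\mathcal G)$. Put
$$N=\sum_{j\le3h}\binom Mj,\qquad \tau=\frac\epsilon6,\qquad \eta=\frac{\Delta\tau^3}{8N^4}.$$
Let $\Omega$ be the set of possible observations, with $H$ recorded as part of the observation. Then $|\Omega|\le2\cdot3^M$. Let $O_S$ be the distribution on $\Omega$ produced by the scenario $S$ when $H$ is a uniformly random $h$-set. For vectors indexed by $\Omega$, we write $|\cdot|_1$ for the sum of absolute values and $\phi\cdot\theta$ for the ordinary inner product.

Fix a distribution $\theta$ on $\Omega$. Call $S$ *plausible* if its target is in $\mathcal G$ and $|O_S-\theta|_1\le\eta$. Plausible scenarios may be very different from one another. The next lemma shows, however, that at no single point can the lost parts of both densities be uncertain.

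**Lemma 3.4** *Let two plausible scenarios have densities $a,b$ and $a',b'$. Put $u=a-a'$, $v=b'-b$ and $\xi=|u-\bar u|+|v-\bar v|$. Then $\mathbf E[\xi]\le2N\eta$, and at every point*
$$\max(|\bar u|,|\bar v|)\le2N,\qquad \min(|\bar u|,|\bar v|)\le\tau .$$

**Proof:** The bound on $\mathbf E[\xi]$ follows from Lemma 2.3 and (1). Each of $\bar u,\bar v$ has at most $N$ nonzero Fourier coefficients, each of magnitude at most 2. This bounds the maximum.

Let $f,g$ be the two targets and put
$$w=(\chi\bar u)^2(\chi\bar v).$$
Then $w$ has degree at most $3h-3$, and $\chi w=\bar u^2\bar v$. We claim that $\min(|\bar u|,|\bar v|)\le\xi$ at every unmatched point. There are three cases.

- If $f=g=1$, then $v=0$, so $|\bar v|\le\xi$.
- If $f=g=-1$, then $u=0$, so $|\bar u|\le\xi$.
- If $f\ne g$, then $v=b'$ when $f=1$, and $v=-b$ when $f=-1$. Thus $fv\ge0$. Since the point is unmatched, either $\bar u=0$ or $f\bar v\le0$. In the latter case $|\bar v|\le|v-\bar v|\le\xi$.

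Consequently $|w|\le4N^2\xi$ at unmatched points, and Definition 3.1 gives $\Delta\|w\|_1\le8N^3\eta$. Since $w$ has at most $N$ nonzero Fourier coefficients,
$$\min(|\bar u|,|\bar v|)^3\le\|w\|_\infty\le N\|w\|_1\le 8N^4\eta/\Delta=\tau^3.\qquad\square$$

**Lemma 3.5** *For every $\theta$ there is a hypothesis $r_\theta$ whose error is at most $\epsilon$ in all plausible scenarios.*

**Proof:** If no scenario is plausible, there is nothing to prove. Otherwise fix a plausible one, with densities $a_0,b_0$. At each point $x$, at least one of the following holds:

(i) $|\bar a(x)-\bar a_0(x)|\le2\tau$ for all plausible scenarios;

(ii) $|\bar b(x)-\bar b_0(x)|\le2\tau$ for all plausible scenarios.

Indeed, suppose that $S$ violates (i) and $S'$ violates (ii). By Lemma 3.4, $|\bar b(x)-\bar b_0(x)|\le\tau$ and $|\bar a'(x)-\bar a_0(x)|\le\tau$. Then both $|\bar a(x)-\bar a'(x)|$ and $|\bar b(x)-\bar b'(x)|$ exceed $\tau$, which contradicts Lemma 3.4 for $S,S'$.

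If (i) holds, let $r_\theta(x)=1$ exactly when $a_0(x)>3\tau$. Otherwise let $r_\theta(x)=-1$ exactly when $b_0(x)>3\tau$.

Take a plausible $S$ with densities $a,b$, and define $u,v,\xi$ by comparing it with the fixed scenario. Its error is $\mathbf E[\ell]$, where $\ell=a$ at points with $r_\theta=-1$ and $\ell=b$ at points with $r_\theta=1$. Consider a point satisfying (i). There $|a-a_0|\le2\tau+\xi$.

- If $r_\theta=-1$, then $\ell=a\le5\tau+\xi$.
- If $r_\theta=1$ and $b>0$, then $a=0$ and $a_0>3\tau$. Hence $\xi>\tau$ and $b_0=0$. It follows that $\ell=|v|\le2N+\xi\le3N\xi/\tau$.

The other points are symmetric. So $\ell\le5\tau+3N\xi/\tau$ everywhere, and $\mathbf E[\ell]\le5\tau+6N^2\eta/\tau\le6\tau=\epsilon$. □

### 3.3 A Sufficient Condition

Fix a *window* $T$ of $M$ variables. Write $x=(z,y)$, where $y$ is the part inside $T$, and put $f_z(y)=f(z,y)$.

**Theorem 3.6** *Suppose that $f_z\in\mathcal G$ for all $f\in\mathcal F$ and all $z$, with $\mathcal G,\Delta,N$ as in Section 3.2. Then $\mathcal F$ is $(n-h)$-RFA learnable with sample size*
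$$\left(\frac N{\Delta\epsilon}\right)^{O(1)}\left(\mathrm{VCdim}(\mathcal F)+\log\frac1\delta\right).$$

The learner always hides a random $h$-subset of $T$. It therefore sees $z$ together with some $\omega\in\Omega$. Given $z$, the distribution of $\omega$ is $O_z=O_{\langle f_z,D_z\rangle}$, where $D_z$ is the conditional distribution of $y$.

We would like to apply Lemma 3.5 to an estimate of $O_z$, but a typical $z$ may never occur twice in the sample. Instead we build forecasts $\theta_z$ that merely pass one test for each member of $\mathcal F$. The procedure of correcting forecasts until no test fails comes from work on regularity and multicalibration [TTV09, HKRR18, DLLT23]. The idea of choosing the tests so that they certify a small loss is from [GHKRW23].

**Proof:** *The tests.* Fix $\theta$ and $g\in\mathcal G$. For a distribution $Q$ on $\{0,1\}^T$ and $\phi\in[-1,1]^\Omega$, consider
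$$\mathrm{err}_{\langle g,Q\rangle}(r_\theta)-\frac1\eta\,\phi\cdot(O_{\langle g,Q\rangle}-\theta).$$
Its minimum over $\phi$ is $\mathrm{err}_{\langle g,Q\rangle}(r_\theta)-|O_{\langle g,Q\rangle}-\theta|_1/\eta$. This is at most $\epsilon$ if the scenario is plausible, and negative otherwise. The expression is affine in each of $Q$ and $\phi$. So the minimax theorem gives a single $\phi_{\theta,g}\in[-1,1]^\Omega$ such that
$$\mathrm{err}_{\langle g,Q\rangle}(r_\theta)\le\epsilon+\frac1\eta\,\phi_{\theta,g}\cdot(O_{\langle g,Q\rangle}-\theta)\quad\text{for all }Q. \tag{2}$$

Given forecasts $(\theta_z)$, define the hypothesis $r(z,y)=r_{\theta_z}(y)$. Define the *score* of $f'\in\mathcal F$ as
$$\mathrm{sc}(f')=\mathbf E_z\big[\phi_{\theta_z,f'_z}\cdot(O_z-\theta_z)\big],$$
where $z$ is distributed as under $D$. Averaging (2) over $z$ gives, for the true target $f$,
$$\mathrm{err}_{\langle f,D\rangle}(r)\le\epsilon+\mathrm{sc}(f)/\eta. \tag{3}$$

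*The algorithm.* Let $\alpha=\epsilon\eta$. Start with every $\theta_z$ uniform. In each round, use a fresh sample to estimate all scores to within $\alpha/4$. If all estimates are at most $3\alpha/4$, output $r$. By (3), its error is at most $2\epsilon$. Otherwise choose an $f'$ whose estimate exceeds $3\alpha/4$, so that $\mathrm{sc}(f')\ge\alpha/2$. For every $z$, multiply $\theta_z(\omega)$ by $\exp(\frac\alpha2\phi_{\theta_z,f'_z}(\omega))$ and renormalize.

*The number of rounds.* The potential $\mathbf E_z[\mathrm{KL}(O_z\|\theta_z)]$ is nonnegative and starts at no more than $\ln|\Omega|$. For $\phi\in[-1,1]^\Omega$, Hoeffding's lemma gives
$$\ln\sum_\omega\theta(\omega)e^{\alpha\phi(\omega)/2}\le\frac\alpha2\,\phi\cdot\theta+\frac{\alpha^2}8 .$$
So each update lowers the potential by at least $\frac\alpha2\mathrm{sc}(f')-\frac{\alpha^2}8\ge\frac{\alpha^2}8$. There are at most $R=O(M/\alpha^2)$ rounds.

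*The sample for one round.* Let $V=\mathrm{VCdim}(\mathcal F)$, which we may assume is at least 1. The score of $f'$ is the mean of the observable quantity $\phi_{\theta_z,f'_z}(\omega)-\phi_{\theta_z,f'_z}\cdot\theta_z$, which lies in $[-2,2]$. The forecasts are fixed before the sample is drawn. Hence on $s\ge V$ observations these quantities depend on $f'$ only through its values on at most $s2^M$ points. By Sauer's lemma they form at most $(es2^M/V)^V$ different vectors.

The usual symmetrization bound (see [SB14, Chapter 26]) now shows that, with probability $1-\delta/R$, all empirical means are within
$$O\left(\sqrt{\frac{V\log(es2^M/V)+\log(R/\delta)}{s}}\right)$$
of the scores. Thus $s=O\big(\alpha^{-2}(VM+V\log(1/\alpha)+\log(R/\delta))\big)$ suffices. Multiplying by $R$, using $M\le N$, and replacing $\epsilon$ by $\epsilon/2$ completes the proof. □

## 4 Distribution-free Learning of Parity-free Classes

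### 4.1 Positive Results

**Theorem 4.1** *Let $\mathcal F$ be $(m,\gamma)$-parity-free and let $1\le h\le n/(24m^2)$. Then $\mathcal F$ is $(n-h)$-RFA learnable with sample size*
$$\left(\frac{m^h}{\gamma\epsilon}\right)^{O(1)}\left(\mathrm{VCdim}(\mathcal F)+\log\frac1\delta\right),$$
*where the constant in the exponent is absolute.*

To apply Theorem 3.6 we must bound the distance from parity. The reason for the bound is that a polynomial of low degree keeps a constant sign on many $m$-dimensional subcubes.

**Lemma 4.2** *Let $\mathcal G$ be an $(m,\gamma)$-parity-free class on $M\ge\max(m,8dm^2)$ variables, and let $N\ge\sum_{j\le d}\binom Mj$. Then $\Delta_d(\mathcal G)\ge\gamma/(9\sqrt N)$.*

**Proof:** Let $f,g\in\mathcal G$, and let $w$ have degree at most $d$, with $\|w\|_2=1$. Then $\|w\|_1\le1$ and $\|w\|_\infty\le\sqrt N$.

For a set $J$ of $m$ variables write $w=\sum_{B\subseteq J}w_B\chi_B$, where the $w_B$ do not depend on the variables in $J$. Put
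$$X(J)=\sum_{\emptyset\ne B\subseteq J}m^{|B|}\|w_B\|_2^2=\sum_{A:\,A\cap J\ne\emptyset}m^{|A\cap J|}\hat w(A)^2 .$$
A random $J$ contains a given set $B$ with probability at most $(m/M)^{|B|}$. So the average of $X(J)$ is at most
$$\sum_A\hat w(A)^2\sum_{\emptyset\ne B\subseteq A}\left(\frac{m^2}M\right)^{|B|}\le\left(1+\frac{m^2}M\right)^d-1\le e^{1/8}-1<0.14 .$$
Fix $J$ with $X(J)<0.14$, and let $Z=\sum_{B\ne\emptyset}|w_B|$. Then $\|w_\emptyset\|_2^2\ge1-X(J)>0.86$. By the triangle inequality and Cauchy–Schwarz,
$$\|Z\|_2^2\le X(J)\sum_{\emptyset\ne B\subseteq J}m^{-|B|}\le0.14\,(e-1)<\tfrac14 .$$
Let $Y=\max(|w_\emptyset|-Z,0)$. Then $\|Y\|_2\ge\|w_\emptyset\|_2-\|Z\|_2>1/3$. Also $Y\le|w_\emptyset|=|\mathbf E_Jw|\le\sqrt N$. Hence $\mathbf E[Y]\ge\mathbf E[Y^2]/\sqrt N\geq 1/(9\sqrt N)$.

Fix the variables outside $J$ in such a way that $Y>0$. On the resulting subcube, $w$ has constant sign and $|w|\ge Y$. The sign of $\chi w$ is therefore parity or its complement there, and $f$ differs from it on at least a $\gamma$ fraction of the subcube. These points are unmatched. So the numerator in Definition 3.1 is at least $\gamma\,\mathbf E[Y]$. □

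**Proof of Theorem 4.1:** Take any window of $M=24m^2h$ variables, and let $\mathcal G$ be the class of all $(m,\gamma)$-parity-free functions on it. Then $N\le(eM/3h)^{3h}=(8em^2)^{3h}=m^{O(h)}$. Apply Lemma 4.2 with $d=3h-3$, and then Theorem 3.6. □

Even with complete examples, $\Omega(\mathrm{VCdim}(\mathcal F))$ of them are needed for small constant $\epsilon$ and $\delta$ [EHKV89]. So for fixed $m,h,\epsilon,\delta$, Theorem 4.1 is optimal up to a constant factor for every class to which it applies.

A family $\{\mathcal F_n\}_{n\ge1}$ is *closed under subfunctions* if every $m$-variable subfunction of a member of $\mathcal F_n$ belongs to $\mathcal F_m$. Such families obey a dichotomy.

**Corollary 4.3** *For a family closed under subfunctions, exactly one of the following holds.*

1. *Every $\mathcal F_n$ contains parity and its complement, and no $\mathcal F_n$ is $(n-1)$-RFA learnable.*
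2. *There is a $c>0$ such that, whenever $1\le h\le cn$, the class $\mathcal F_n$ is $(n-h)$-RFA learnable with sample size $(2^h/\epsilon)^{O(1)}(\mathrm{VCdim}(\mathcal F_n)+\log(1/\delta))$. The constants depend only on the family.*

**Proof:** If $\mathcal F_n$ contains both parity functions, then $\Delta_0(\mathcal F_n)=0$, and Lemma 3.3 shows that it is not $(n-1)$-RFA learnable. Suppose instead that some $\mathcal F_{m-1}$ lacks one of them. Either parity function on $m$ variables has both parity functions on $m-1$ variables as subfunctions. So $\mathcal F_m$ contains neither, and the family is $(m,2^{-m})$-parity-free. Apply Theorem 4.1. □

### 4.2 Hardness Results

The next theorem shows that a factor $m^{\Omega(h)}$ is necessary in Theorem 4.1, even for constant $\gamma$ and VC dimension 1. It also shows that the fraction of attributes that can be hidden must shrink as $m$ grows.

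**Theorem 4.4** *Let $p\ge2$ be an integer, $n\ge p^2$, and $f(x)=\chi(x)(-1)^{\lfloor|x|/p\rfloor}$.*

1. *The class $\{f,-f\}$ is $(p^2,\frac1{10})$-parity-free. Learning it with $h$ hidden attributes and $\epsilon=\delta=\frac14$ requires at least $\frac15(2p/\pi)^h$ observations.*
2. *The class is also $(p,2^{-p})$-parity-free. It is not $(n-h)$-RFA learnable for $h>n/p$.*

**Proof:** Let $\psi(x)=\sin(\pi(|x|+\frac12)/p)$, so that $f$ is the sign of $\chi\psi$. On a subcube of dimension $j$, the mean of $e^{i\beta|x|}$ has modulus $|\cos(\beta/2)|^j$. So on any subcube of dimension at least $p^2$,
$$|\mathbf E[\psi]|\le e^{-\pi^2/8}<0.292,\qquad \mathbf E[|\psi|]\ge\mathbf E[\psi^2]\ge\tfrac12(1-e^{-\pi^2/2})>0.496 .$$
Since $|\psi|\le1$, it takes each sign on more than a tenth of the subcube. This proves the first claim of part 1.

Let $D$ have density $|\psi|/\|\psi\|_1$. For the scenarios $\langle f,D\rangle$ and $\langle-f,D\rangle$, the distance (1) equals $\|\mathbf E_H(\chi\psi)\|_1/\|\psi\|_1$. Averaging $\chi(x)e^{i\pi|x|/p}$ over one more variable multiplies its modulus by $\sin(\pi/2p)$. So the distance is at most $(\pi/2p)^h/0.496$, and Lemma 3.2 applies.

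For part 2, a subcube of dimension $p$ meets $p+1$ consecutive levels, so $\chi f$ is not constant on it. Moreover $\chi f$ is the sign of $\prod_{j=1}^{\lfloor n/p\rfloor}(jp-\frac12-|x|)$. Hence $\Delta_{\lfloor n/p\rfloor}(\{f,-f\})=0$, and Lemma 3.3 applies. □

For constant $m$ and polynomial VC dimension, Theorem 4.1 gives a polynomial sample size up to $h=O(\log n)$. Two very simple functions show that this range cannot be extended.

**Theorem 4.5** *Let $n\ge8$, $t=\lfloor n/2\rfloor$ and $1\le d\le h\le n/4$. Let $f(x)=1$ exactly when $|x|\ge t$, and $g(x)=1$ exactly when $|x|\ge t+1$. Learning $\{f,g\}$ with $h$ hidden attributes, $\epsilon=2^{-d-2}$ and $\delta=\frac14$ requires at least*
$$\frac{(h/d)^{d/2}}{2\sqrt{2h+1}}$$
*observations.*

The proof is in Appendix A.1.

**Corollary 4.6** *Let $\{\mathcal F_n\}$ have polynomial VC dimension, be $(m,2^{-m})$-parity-free for a constant $m$, and contain the two functions of Theorem 4.5. Then it is $(n-h(n))$-RFA learnable with polynomial sample size if and only if $h(n)=O(\log n)$.*

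**Proof:** Sufficiency is Theorem 4.1. Suppose that $h(n)/\log n$ is unbounded. Hiding fewer attributes can only help, so we may replace $h$ by $\min(h,\lfloor n/4\rfloor)$. Apply Theorem 4.5 with $d=\lceil\log_2n\rceil$, along a subsequence on which $h/d\to\infty$. Then $\epsilon\ge1/(8n)$, and the lower bound is $n^{\omega(1)}$. □

## 5 Weak and Strong $(n-h)$-RFA Learning

A *weak learner of size $s\geq 2$* makes at most $s$ observations and, in every scenario with target in the class, achieves error at most $\frac12-\frac1s$ with probability at least $3/4$.

Ordinary boosting needs to evaluate earlier hypotheses on the current example. As explained in [BDJKS96], this competes with the weak learner for attention. The following theorem avoids the difficulty because it never runs the weak learner. The mere existence of that learner bounds the two parameters in Theorem 3.6.

**Theorem 5.1** *Let $3h-2\le n$. If $\mathcal F$ has a weak learner of size $s$ with $3h-2$ hidden attributes, then $\mathcal F$ is $(n-h)$-RFA learnable with sample size $(sn^h/\epsilon)^{O(1)}\log(1/\delta)$.*

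**Proof:** By Lemma 3.3, $\Delta_{3h-3}(\mathcal F)\ge1/(2s+1)$.

Suppose that $\mathcal F$ shatters a set of $V>s$ points. Put the uniform distribution on this set and label it at random. Condition on the complete examples and on the learner's coins. At least $V-s$ points are unseen, and their labels are independent fair coins. So with probability at least $1/2$ the error is at least $(V-s)/(2V)$. This forces $(V-s)/(2V)\le\frac12-\frac1s$, that is, $V\le s^2/2$. In all cases, therefore, $\mathrm{VCdim}(\mathcal F)\le s^2$.

Now apply Theorem 3.6 with all $n$ variables as the window, $\mathcal G=\mathcal F$ and $N\le(n+1)^{3h}$. □

For $h=1$ we have $3h-2=h$, and the proof yields a complete characterization.

**Corollary 5.2** *For any family $\{\mathcal F_n\}$, the following are equivalent.*

1. *It has $(n-1)$-RFA weak learners of polynomial size.*
2. *Both $\mathrm{VCdim}(\mathcal F_n)$ and $1/\Delta_0(\mathcal F_n)$ are bounded by a polynomial in $n$, for all large $n$.*
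3. *It is $(n-1)$-RFA learnable with polynomial sample size.*

## 6 Efficient Learning of Perceptrons

The learner of Theorem 3.6 searches through the whole class. For unate functions this search can be replaced by calls to a statistical query learner.

**Theorem 6.1** *Let $\{\mathcal F_n\}$ be a family of unate functions with an efficient statistical query learner. There is a $c>0$ such that, for $1\le h\le cn$ and $\epsilon,\delta\ge2^{-cn}$, the family can be learned with $h$ hidden attributes in time $2^{O(h)}\mathrm{poly}(n,1/\epsilon)$.*

Let $\sigma^*$ be the unknown point that witnesses the unateness of the target. We call $\sigma^*$ and its complement the *poles*. Far from the poles, the algorithm uses the label to fill in the hidden bits. Near the poles, it uses the following lemma, which says that hidden attributes do little harm to a query confined to a small Hamming ball. The proof, in Appendix A.2, inverts the erasure operator in the spirit of lossy population recovery [DRWY12, MS13].

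**Lemma 6.2** *Let $h\le n/20$. Let $\phi(x,b)\in[-1,1]$ be computed by a given circuit, and suppose that it vanishes unless $x$ is within distance $n/10$ of a given point. From one observation, one can generate in polynomial time a random variable $Z$ with $|Z|\le2^h$ and*
$$\big|\mathbf E[Z]-\mathbf E_{x\sim D}[\phi(x,f(x))]\big|\le4^h(2/3)^{n/20}.$$

**Proof of Theorem 6.1:** The algorithm produces a list of regions, each with its own hypothesis. The final hypothesis follows the first region that contains the input, and outputs 1 if there is none.

*Phase 1.* Let $L=100h$. Draw $t=\lceil3(n+\ln(4/\delta))\rceil$ independent random sets of $L$ variables, and put $\epsilon_1=\epsilon/(9t4^L)$. For each of these sets $T$ and each $\sigma\in\{0,1\}^T$, generate *completed examples* as follows. Hide a random $h$-subset of $T$. If the label is positive, fill in the hidden bits to agree with $\sigma$. If it is negative, fill them in to disagree with $\sigma$.

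Run the statistical query learner with accuracy $\epsilon_1$, answering its queries by averages over completed examples. Stop it if it exceeds its time or tolerance bound. Estimate the error of its output on fresh completed examples to within $\epsilon_1$, and accept the output if the estimate is at most $2\epsilon_1$. An accepted hypothesis receives the region
$$R(T,\sigma)=\{x:\ x_T\text{ agrees with }\sigma\text{ in at least }h\text{ places and disagrees in at least }h\text{ places}\}.$$
We choose the sample sizes and confidence parameters so that, with probability $1-\delta/2$, all estimates in both phases are accurate and the learner succeeds whenever its examples are labeled by $f$.

For $x\in R(T,\sigma)$, some choice of the hidden set restores $x$ exactly. So a completed example equals $(x,f(x))$ with probability at least $2^{-L}D(x)$. This holds whether or not $\sigma$ is a correct guess. The mistakes of an accepted hypothesis in its region therefore have $D$-mass at most $3\cdot2^L\epsilon_1$. Summed over all pairs $(T,\sigma)$, this is at most $\epsilon/3$.

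If $\sigma=\sigma^*_T$, then by unateness every completed example is labeled by $f$, so the hypothesis is accepted. Let $x$ be at distance more than $n/25$ from both poles. On a random $T$, its expected numbers of agreements and of disagreements with $\sigma^*$ both exceed $4h$. By the Chernoff bound, which also holds for sampling without replacement, each number falls below $h$ with probability at most $e^{-9h/8}<1/3$. Hence all such $x$ are covered by regions, except with probability $2^n(2/3)^t\le\delta/4$.

*Phase 2.* Make $\ell=\lceil(6/\epsilon)\ln(8/\delta)\rceil$ observations and fill in their hidden bits arbitrarily. The balls of radius $n/10$ around these $\ell$ points are the remaining regions.

Consider the ball of radius $n/25$ around a pole. If its mass is at least $\epsilon/6$, then one of the $\ell$ examples falls in it, except with probability $\delta/8$. The corresponding region then contains that ball, provided $h\le n/50$. So the points left uncovered by both phases have mass at most $\epsilon/3$.

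Put $\epsilon_2=\epsilon/(9\ell)$. For each region $B$ of this phase, use Lemma 6.2 to estimate $D(B)$ to within $\epsilon_2$. If the estimate is at most $2\epsilon_2$, assign any hypothesis to $B$. Otherwise $D(B)\ge\epsilon_2$, and we run the statistical query learner with accuracy $\epsilon_2$ on $D$ conditioned on $B$. To answer a query $\phi$ of tolerance $\kappa\le1$, estimate the means of $\phi\mathbf 1_B$ and $\mathbf 1_B$ to within $\kappa\epsilon_2/4$ by Lemma 6.2, and divide. In either case the mistakes in $B$ have mass at most $3\epsilon_2$, for a total of $\epsilon/3$.

The accuracies needed in this phase are $1/\mathrm{poly}(n,1/\epsilon)$. Recall that $h\le cn$, $\epsilon\ge2^{-cn}$ and $n\ge1/c$. So for small enough $c$, the bias in Lemma 6.2 is less than half of each required accuracy, and $4^h\mathrm{poly}(n,1/\epsilon)$ observations suffice for each estimate.

The total error is at most $\epsilon$, and the total failure probability is at most $\delta$. The running time is $2^{O(h)}\mathrm{poly}(n,1/\epsilon)$. □

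For perceptrons the restriction on $\epsilon$ and $\delta$ can be removed.

**Theorem 6.3** *Perceptrons are efficiently $(n-h(n))$-RFA learnable if and only if $h(n)=O(\log n)$.*

**Proof:** Necessity follows from Corollary 4.6. For sufficiency, let $h=O(\log n)$. Perceptrons over $\{0,1\}^n$, with arbitrary weights, have an efficient distribution-free statistical query learner [BFKV98]. So Theorem 6.1 covers the case $\epsilon,\delta\ge2^{-cn}$.

In the remaining case, $2^n$ is polynomial in $1/\epsilon$ and $1/\delta$. It is then enough to learn in time $2^{O(n)}\mathrm{poly}(1/\epsilon,1/\delta)$.

Take a window of $M=96h$ variables, and let $\mathcal G$ be the class of perceptrons on it. By Lemma 4.2 we may use $\Delta=1/(36N)$ in Section 3.2. The pair $(z,\omega)$ of Section 3.3 takes $2^{O(n)}$ values. So within the time bound we can estimate its distribution with summed absolute error at most $\epsilon\eta/2$. Let $\theta_z$ be the estimated conditional distribution of $\omega$, chosen arbitrarily for unseen $z$. Then $\mathbf E_z[\,|\theta_z-O_z|_1]\le\epsilon\eta$. By Markov's inequality and Lemma 3.5, the hypothesis $r_{\theta_z}(y)$ has error at most $2\epsilon$, which suffices after halving $\epsilon$.

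It remains to compute $r_\theta$. Every member of $\mathcal G$ has integer weights of magnitude $2^{O(M\log M)}$ [Mur71]. So $\mathcal G$ can be listed in time $2^{O(M^2\log M)}=2^{o(n)}$. For each $g\in\mathcal G$, the plausible distributions form the feasible set of a linear program with $2^{O(M)}$ variables and constraints. The quantities $\bar a(y)$ are linear in the distribution. Linear programming therefore finds a plausible scenario, if there is one, and decides condition (i) of Lemma 3.5 at every point. □

## 7 Further Research

Suppose that only the two parity functions on $m$ variables are excluded as subfunctions. Theorems 4.1 and 4.4 place the fraction of attributes that can always be hidden between $1/(24m^2)$ and $1/m$. Closing this gap leads to a question about polynomials: must every nonzero polynomial of degree $cn/m$ have a constant nonzero sign on some $m$-dimensional subcube? We have also made no attempt to optimize the power of $1/\epsilon$ in our sample bounds.

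The main question left open is computational. For constant $d\ge2$, the class $d$-TOP is efficiently PAC learnable, and by Corollary 4.6 it has polynomial sample size with $O(\log n)$ hidden attributes. Its members need not be unate, so Theorem 6.1 does not apply. Is it efficiently learnable with two hidden attributes?

## Appendix

## A Proofs of Sections 4 and 6

### A.1 Proof of Theorem 4.5

We use two scenarios that give opposite labels to a common boundary layer, as in [KWM26]. We compare them by bounding a generating function on the unit circle, as in [DOS20].

Let $\mu_j$ be the uniform distribution on $\{x:|x|=j\}$, and let $J$ be binomial with parameters $d$ and $\frac12$. For the target $f$, draw $x$ from $\mu_{t+J}$ if $J$ is even and from $\mu_{t-J}$ if $J$ is odd. For the target $g$, exchange the roles of even and odd. Both distributions contain the component $2^{-d}\mu_t$, on which $f$ and $g$ disagree. So no hypothesis has error at most $2^{-d-2}$ in both scenarios.

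Define the signed measure
$$\nu_l=2^{-d}\sum_{j=0}^d(-1)^j\binom dj\mu_{l+j}.$$
The positive parts of the two scenarios differ by $\nu_t$, and the negative parts by $\pm\nu_{t-d}$. Fix an $h$-set $H$ and $l\in\{t,t-d\}$. By Lemma 3.2, it suffices to show that the marginal of $\nu_l$ outside $H$ has total absolute mass at most $\sqrt{2h+1}\,(d/h)^{d/2}$.

The measure $\nu_l$ arises from the following experiment. Choose a random $d$-set $R$, fill it with uniform bits, and place exactly $l$ ones at random outside $R$. Weight the outcome by $(-1)^{|x_R|}$. The marginal outside $H$ is invariant under permutations of the variables. So its total absolute mass is the sum of the absolute coefficients of
$$P(\zeta)=\mathbf E\big[(-1)^{|x_R|}\zeta^{|x|-|x_H|}\big],$$
where the expectation is over this experiment. Sets $R$ that meet $H$ contribute zero. Therefore
$$P(\zeta)=\Pr[R\cap H=\emptyset]\left(\frac{1-\zeta}2\right)^d\mathbf E[\zeta^{\,l-X}],$$
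where $X$ counts the ones in $h$ draws without replacement from $n-d$ bits, of which $l$ are ones.

Our assumptions give $\rho=l/(n-d)\in[\frac14,\frac34]$. Hence
$$\mathrm{Var}(X)=h\rho(1-\rho)\frac{n-d-h}{n-d-1}\ge h\cdot\frac3{16}\cdot\frac23=\frac h8 .$$
A hypergeometric variable is distributed as a sum of independent Bernoulli variables [VM82]. Let $|\zeta|=1$ and $y=|1-\zeta|/2$. For $0\le p\le1$ we have $|1-p+p\zeta|^2=1-4p(1-p)y^2$. It follows that $|\mathbf E[\zeta^{-X}]|\le e^{-2y^2\mathrm{Var}(X)}$, and so
$$|P(\zeta)|\le y^de^{-hy^2/4}\le\left(\frac{2d}{eh}\right)^{d/2}\le\left(\frac dh\right)^{d/2}.$$
The polynomial $P$ has at most $d+h+1\le2h+1$ nonzero coefficients. Parseval's identity and Cauchy–Schwarz give the required bound. □

### A.2 Proof of Lemma 6.2

By complementing variables, assume that the given point is $0$. Identify each point with its set of ones. The label is always observed, so we fix it and omit it from the notation. Define
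$$(K\psi)(x)=\binom nh^{-1}\sum_{|H|=h}\psi(x\setminus H),\qquad (W\psi)(x)=\frac5{2n}\sum_{i\in x}\big(\psi(x)-\psi(x\setminus\{i\})\big).$$
The functions $x\mapsto\mathbf 1[A\subseteq x]$ form a basis of common eigenvectors. The eigenvalues are $\prod_{j=0}^{h-1}(1-\frac{|A|}{n-j})$ for $K$ and $\frac{5|A|}{2n}$ for $W$. Hence
$$K=\prod_{j=0}^{h-1}(I-\lambda_jW),\qquad \lambda_j=\frac{2n}{5(n-j)}\le\frac12 .$$

The set $B=\{x:|x|\le n/5\}$ is closed under taking subsets, so both operators act on functions on $B$. There they have norm at most 1 with respect to the maximum norm. Thus $K^{-1}=\sum_{i\ge0}c_iW^i$ on $B$, where $\sum_ic_i\zeta^i=\prod_j(1-\lambda_j\zeta)^{-1}$. The $c_i$ are nonnegative. Evaluating at $\zeta=1$ and $\zeta=3/2$ gives
$$\sum_ic_i\le2^h,\qquad \sum_{i>n/20}c_i\le4^h(2/3)^{n/20}.$$

Put $\psi=\sum_{i\le n/20}c_iW^i\phi$. On $B$ we have $|K\psi-\phi|\le4^h(2/3)^{n/20}$. Each application of $W$ enlarges the radius of the support by at most one, so $\psi$ vanishes for $|x|>3n/20$. Since $h\le n/20$, both $K\psi$ and $\phi$ vanish outside $B$. The bound therefore holds on the whole cube.

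The learner hides a random $h$-set $H$ and forms $x'=x\setminus H$ from the visible bits. Given $x$, the mean of $\psi(x')$ is $(K\psi)(x)$. It remains to estimate $\psi(x')$ without bias.

If $x'\notin B$, output $Z=0$. Otherwise run the following walk from $x'$, starting with sign $+1$. At a point $y$:

- with probability $5|y|/(2n)$, stay;
- with the same probability, delete a random element of $y$ and reverse the sign;
- otherwise, abort.

The walk remains in $B$, so these probabilities are valid. Let $Z_i$ be the current sign times $\phi$ of the current point after $i$ steps, or $0$ if the walk has aborted. Then $|Z_i|\le1$, and the mean of $Z_i$ is $(W^i\phi)(x')$. The variable $Z=\sum_{i\le n/20}c_iZ_i$ has the required properties. □

## B Summary of Results

The table lists values of $h$ for which a polynomial sample suffices under every distribution. The parameters $d$ and $t$ are positive constants. The ranges marked optimal are optimal by Corollary 4.6.

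| Class | $m$ | Hidden attributes | Remarks |
|---|---|---|---|
| perceptrons | $2$ | $O(\log n)$ | optimal; polynomial time |
| unate classes of polynomial VC dimension | $2$ | $O(\log n)$ | |
| $d$-TOP | $d+1$ | $O(\log n)$ | optimal |
| functions of $t$ perceptrons | $4t^2$ | $O(\log n)$ | optimal |
| polynomial-size DNF and constant-depth circuits | $\mathrm{polylog}\,n$ | $O(\log n/\log\log n)$ | |
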